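\documentclass[peerreview]{IEEEtran}
\usepackage{algorithm,algpseudocode,amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}

\title{Universal Lossless Compression with Misaligned Side Information in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies lossless compression when compressor and decompressor share side information that is misaligned with the source by insertions and deletions.
The benchmark is the codelength of a finite-state transducer, such as a pair hidden Markov model, with the probability summed over all alignments. Its standard computation takes quadratic time.
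For a given transducer with a fixed number of states, any source string of length $n$, any side information and any $\epsilon\in[1/n,1]$, we attain this codelength with high probability, up to $\epsilon$ bits per insertion or deletion and $O(\log^3 n)$ further bits, in time $O(n\log^9 n/\epsilon)$.
For fixed alphabets, a universal version competes with all transducers with a fixed number of states in time $n(\log n/\epsilon)^{O(1)}$, paying $\epsilon$ more bits for each choice that the transducer makes with probability at most $1/2$. A single near-linear-time code attains the conditional entropy rate of every stationary edit process on fixed alphabets.
Finally, for compressors that access the transducer by querying its probabilities, over alphabets of polynomial size and for $\epsilon\ge(\log^3 n)/n$, the time $n/\epsilon$ is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

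The Lempel-Ziv algorithm \cite{ZL1978} is fast, needs no knowledge of the source statistics, and asymptotically does as well as any finite-state encoder on every individual sequence.
When compressor and decompressor share side information, one would like a code with the same three properties.
For jointly stationary and ergodic processes, Cai, Kulkarni and Verd\'u \cite{CKV2006} attained the conditional entropy rate by context tree weighting, and Im and Verd\'u \cite{IV2017} attained it with conditional Lempel-Ziv algorithms.
Second-order asymptotics appear in \cite{GK2020}, and individual sequences are treated in \cite{M2024}.

These results pair the $i$-th source symbol with the side information near position $i$.
Two of the applications that motivate \cite{IV2017}, file updates and genomes compressed against a reference, lack this structure.
Insertions and deletions accumulate, so the useful part of the side information drifts arbitrarily far from position $i$, and the compressor has to find it.

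The usual model for this situation is a probabilistic finite-state transducer $W$ that reads the side information $\by$ and writes the source $\bx$.
Following Allison, Wallace and Yee \cite{AWY1992}, the codelength is $-\log W(\bx|\by)$, where the probability is summed over all alignments.
Dynamic programming attains it in quadratic time, and heuristics are used on long sequences \cite{AED1998,CDAM2007}.
The codes of Ma, Ramchandran and Tse \cite{MRT2012} and of Wang \emph{et al.} \cite{WCJSM2015} also take quadratic time. They describe a single alignment, and approach the optimal rate as the edit probabilities vanish.
Document exchange protocols \cite{H2019} do not need $\by$ at the compressor, and are optimal up to a constant factor for a given edit distance.

Even one optimal alignment is hard to find.
Edit distance $k$ can be computed in time $O(nk)$ \cite{U1985}, but a strongly subquadratic algorithm for all $k$ would refute the Strong Exponential Time Hypothesis \cite{BI2018}.
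Approximation schemes appeared only recently, with time $n^2/2^{\log^{\Omega(1)}n}$ in \cite{MR2026} and $n^{1+o(1)}$ in \cite{O2026}.
The latter estimates the unit-cost distance to a fixed accuracy. It is not stated to produce an edit script, and does not address the sum over alignments.

This paper shows that compression does not require an alignment.
Let $W(\rho)$ be the probability of a run $\rho$ of the transducer that turns $\by$ into $\bx$, and let $V(\rho)$ be its drift, which for an ordinary alignment is the number of insertions and deletions.
For a given $W$ with a fixed number of states and for every $\bx$ and $\by$, our compressor takes time $O(n\log^9n/\epsilon)$ and, with high probability, outputs at most
\begin{align}
-\log\sum_\rho W(\rho)\,2^{-\epsilon V(\rho)}+O(\log^3n)\label{eqn:intro}
\end{align}
bits (Theorem \ref{theorem:main}). Decompression is deterministic and always correct.
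Since the overhead is charged per edit, the bound is informative both when edits are rare and when they occur at a constant rate.
For fixed alphabets, Theorem \ref{theorem:universal} removes the knowledge of $W$, given a fixed bound on the number of states, and Theorem \ref{theorem:stationary} proves optimality for every stationary edit process.
Theorem \ref{theorem:converse} is a converse for compressors with query access to a transducer over alphabets of polynomial size. In that model, redundancy $r$ with respect to all alignments of two strings of length $n$ costs $n^2/r$ operations, up to logarithmic factors.

The compressor covers the source with phrases, each predicted from a narrow band of the side information.
The phrases need not be consistent with any alignment, so every phrase that shortens the codeword is useful, even one that an aligner would reject as a false match.
We prove that as long as the codeword is too long, many useful phrases lie along a single curve.
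We then give a search that collects useful phrases at a controlled cost per phrase, on that curve or off it.

Several ingredients have precedents.
Random search around a good match at geometrically spaced radii is the idea of PatchMatch \cite{BSFG2009}, and the way we link scales is suggested by long-range percolation \cite{NS1986}.
Trees of intervals with individual shifts are used for edit distance in \cite{AKO2010}, and switching between predictors on dyadic intervals is used in \cite{VWBG2013}.
Lower bounds for compression relative to an oracle appear in \cite{W2004}.

Section \ref{section:model} gives the model and Section \ref{section:alg} the algorithms. Section \ref{section:ana} contains the theorems and their proofs, and Section \ref{section:ex} works out an example.

\section{Misaligned side information}\label{section:model}

Logarithms are binary, $[a:b]$ is the set of integers from $a$ to $b$, and $\ell(\cdot)$ is the length of a codeword.
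The source is $\bx\in\cA^n$ with $n\ge2$.
The side information $\by$ is a string of any length over $\cB$, extended in both directions by a blank symbol, which we include in $\cB$.

A \emph{transducer} $W$ has finitely many states and a head that moves along $\by$.
Each state is either \emph{emitting}, or \emph{silent} with a direction, left or right.
The transducer starts in a uniformly random state with its head at position $1$.
A step from state $s$, with the symbol $b$ under the head, proceeds as follows.
\begin{itemize}
\item If $s$ is emitting, the transducer outputs a symbol $a$ drawn from $W(\cdot|s,b)$. It then draws the next state and a head movement in $\{-1,0,1\}$ from $W(\cdot|s,b,a)$.
\item If $s$ is silent, it draws the next state from $W(\cdot|s,b)$ and moves the head one position in the direction of $s$. The next state cannot be a silent state of the opposite direction.
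\end{itemize}
Conditional pair hidden Markov models correspond to transducers whose head never moves left. Leftward moves allow duplications and inversions as well.

A \emph{run} $\rho$ of $\bx$ consists of an initial state and the outcomes of all draws through the $n$-th emitting step, such that the output is $\bx$.
Its probability is $W(\rho)$.
The \emph{offset} at any moment is
\begin{align}
(\text{head position})-1-(\text{number of symbols output}),
\end{align}
and the \emph{drift} $V(\rho)$ is the sum, over the steps of $\rho$, of the absolute changes of the offset.
A run is an \emph{alignment} if its head never moves left and never passes position $|\by|+1$.
The drift of an alignment is its number of insertions and deletions, and is at most $n+|\by|$.
Our benchmark is
\begin{align}
\Lambda_\epsilon(\bx|\by;W)\triangleq-\log\sum_{\rho}W(\rho)\,2^{-\epsilon V(\rho)},
\end{align}
where the sum is over all runs of $\bx$. Thus $\Lambda_0=-\log W(\bx|\by)$.

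Time is measured on a random-access machine with words of $O(\log n)$ bits, which can draw a uniform random integer in one step.
The algorithms take a parameter $\epsilon\in(0,1]$ and a finite family $\cW$ of transducers with at most $S$ states each.
We assume that $S$, $|\cA|$, $|\cB|$, $|\cW|$ and $1/\epsilon$ are at most $n^{O(1)}$, and that the probabilities in $\cW$ are binary fractions with $O(\log n)$ digits.
The algorithms obtain these probabilities only through unit-time \emph{queries}. A query returns one probability, or one value of the cumulative distribution function of an output.

\section{Nested-parsing compression}\label{section:alg}

Let $m=\lceil\log n\rceil$, and let $p$ be the least positive integer such that
\begin{align}
2^p\ge 24\,S|\cW||\cA|\,h^24^m,\qquad\text{where}\quad \beta\triangleq48pm^2,\quad h\triangleq\lceil2\beta/\epsilon\rceil.\label{eqn:p}
\end{align}
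Then $p=O(\log n)$, $\beta=O(\log^3n)$ and $h=O(\log^3n/\epsilon)$.

The \emph{dyadic intervals} are $I_{d,i}=[i2^d+1:(i+1)2^d]$ for $d\in[0:m]$ and $i\in[0:2^{m-d}-1]$. They form a binary tree with root $[1:2^m]$.
Positions beyond $n$ carry no symbol and no cost, and $x_I$ denotes the part of $\bx$ indexed by $I\cap[1:n]$.

A \emph{phrase} is a triple $\pi=(I,c,W)$, where $I$ is a dyadic interval, $c\in[-2^m:2^m]$ and $W\in\cW$.
It predicts $x_I$ through the following experiment.
Start $W$ as though the positions before $I$ had been output, in a uniformly random state, and with an offset uniform on the band
\begin{align}
D_c=[(c-1)h:(c+2)h-1].
\end{align}
Stop it as soon as its offset leaves $D_c$.
Let $Q_\pi$ be the probability that it outputs $x_I$.
For $t\in I\cap[1:n]$, let $f_t(s,o)$ be the probability that it outputs the symbols of $x_I$ preceding position $t$, and is then about to emit from state $s$ at offset $o$.
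Let $\tilde f_t$ be a probability vector with $O(\log n)$-bit entries, within $\ell_1$-distance $1/(n|\cA|)$ of the normalization of $f_t$.
The prediction of the phrase at position $t$ is
\begin{align}
q_{\pi,t}(a)=\Big(1-\frac1n\Big)\sum_{s,o}\tilde f_t(s,o)\,W(a|s,y_{t+o})+\frac1{n|\cA|},\label{eqn:q}
\end{align}
or the uniform distribution if $f_t$ vanishes. It depends only on $\pi$, $\by$ and the source symbols before $t$.
The \emph{cost} of position $t$ under a prediction $q$ is $-\log q(x_t)$, rounded up with an error of at most $1/n$.
We write $C(\pi)$ for the total cost of the positions of $I$ under \eqref{eqn:q}.

A \emph{parse} is a set of phrases with distinct, possibly nested, intervals.
Each position is predicted by the shortest phrase that contains it, or by the uniform distribution if there is none.
For a dyadic interval $I$, define
\begin{align}
u(I)\triangleq(\text{total cost of the positions of }I)+p\cdot(\text{number of phrases whose interval is contained in }I),
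\end{align}
and let $\Phi\triangleq u([1:2^m])$.

The codeword of a parse has three parts.
The first is a prefix code for $n$.
The second lists the phrases, using $p$ bits for each including a continuation flag, which suffices by \eqref{eqn:p}.
The third is an arithmetic code \cite{R1976} for $\bx$ under the predictions of the parse.
All predicted probabilities are at least $1/(n|\cA|)$, so registers of $O(\log n)$ bits lose only $O(1)$ bits in total.
For each $\by$ this is a prefix code, and the codeword has at most $\Phi+O(\log n)$ bits.
The task of the compressor is to find a parse with small $\Phi$.

\subsection{Algorithm 1}

Fix a phrase length $2^d$.
A \emph{cell} is a pair of integers $z=(i,c)$, and $i$ is its \emph{row}.
Algorithm \ref{alg:probe} \emph{probes} a cell by testing whether the corresponding phrase improves the current parse.
A hit lowers $\Phi$ by at least $p$, and leaves $u(I')$ unchanged for every $I'$ disjoint from $I_{d,i}$.

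\begin{algorithm}[!t]
\caption{$\textsc{Probe}(i,c)$, for a given $d$}
\begin{algorithmic}
\If{$i\notin[0:2^{m-d}-1]$ or $|c|>2^m$} return \emph{miss}.\EndIf
\State Choose $W\in\cW$ minimizing $C(\pi)$, where $\pi=(I_{d,i},c,W)$.
\If{$C(\pi)+2p\le u(I_{d,i})$}
\State Remove all phrases whose interval is contained in $I_{d,i}$, insert $\pi$, and return \emph{hit}.
\Else{} return \emph{miss}.
\EndIf
\end{algorithmic}
\label{alg:probe}
\end{algorithm}

\subsection{Algorithm 2}

Fix also an integer $K\in[0:m-d]$, and put $M=2^{m-K-d}$.
For $k\in[0:K]$, define the rectangle
\begin{align}
R_k(i,c)=\left\{(i',c'):|i'-i|\le2^{k+1}M,~|c'-c|\le2^{k+1}\right\},
\end{align}
which has at most $25\cdot4^kM$ cells.
A call of \emph{level} $k$ to Algorithm \ref{alg:seek} tries to make $2^k$ hits.
Whenever one of its random probes is a hit, it searches rectangles of increasing size around that cell, and continues as long as the number of hits keeps doubling.

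\begin{algorithm}[!t]
\caption{$\textsc{Seek}(z,k)$, for given $d$ and $K$}
\begin{algorithmic}
\State \textbf{Stopping rule:} as soon as $2^k$ hits have been made since this call began, counting those of inner calls, abandon all pending inner calls and return \emph{success}.
\For{$400m2^kM$ repetitions}
\State Draw $z'$ uniformly from $R_k(z)$.
\If{$\textsc{Probe}(z')$ is a hit}
\State Call $\textsc{Seek}(z',l)$ for $l=0,1,\dots,k-1$ in turn, stopping at the first failure.
\EndIf
\EndFor
\State Return \emph{failure}.
\end{algorithmic}
\label{alg:seek}
\end{algorithm}

\subsection{Algorithm 3}

Algorithm \ref{alg:main} is the compressor.
It works in stages $K=m,\dots,0$, and stage $K$ is meant to reduce the excess codelength from $\beta2^{K+1}$ to $\beta2^K$.
Its output is denoted by $w(\bx|\by)$.

\begin{algorithm}[!t]
\caption{Compressor}
\begin{algorithmic}
\State Start with the empty parse.
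\For{$K=m,m-1,\dots,0$}
\For{$48m^2$ rounds}
\For{$d=0:m-K$}
\State Call $\textsc{Seek}((0,0),K)$. If it fails, restore the parse that was held before the call.
\EndFor
\EndFor
\EndFor
\State Send the codeword of the parse.
\end{algorithmic}
\label{alg:main}
\end{algorithm}

\section{Analysis}\label{section:ana}

We first analyze the probe and the search, and use them to bound the redundancy of Algorithm \ref{alg:main}.
We then prove its universality, and finally the lower bound on running time.

\subsection{Algorithm \ref{alg:probe}}

\begin{lemma}\label{lemma:phrase}
Every phrase satisfies $C(\pi)\le-\log Q_\pi+3$.
The vectors $\tilde f_t$ can be computed sequentially in time $O(S^2h)$ each, after which any value of $q_{\pi,t}$ or of its cumulative distribution function takes time $O(Sh)$.
A probe takes time $O(|\cW|S^2h2^d)$.
\end{lemma}
\begin{proof}
Let $P_t$ be the mixture of the distributions $W(\cdot|s,y_{t+o})$ with the exact normalized weights $f_t$.
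Let $Q_t$ be the probability that the experiment outputs the symbols of $x_I$ through position $t$.
Since $Q_t=P_t(x_t)\sum f_t$ and $\sum f_t\le Q_{t-1}$, we have $\prod_tP_t(x_t)\ge Q_\pi$ whenever $Q_\pi>0$.
The last term of \eqref{eqn:q} covers the error in $\tilde f_t$, so $q_{\pi,t}\ge(1-1/n)P_t$.
As $(1-1/n)^n\ge1/4$ and rounding the costs adds at most one bit, the first claim follows.

To obtain $f_{t+1}$ from $f_t$, first apply the emitting steps that output $x_t$.
Then process the rightward silent states in increasing order of offset, and the leftward silent states in decreasing order.
This is complete because a sequence of silent steps cannot change direction. The first vector is obtained from the initial distribution by the same two sweeps.
Each update uses $O(S^2h)$ additions and multiplications of nonnegative numbers, and each term passes through $n^{O(1)}$ operations overall.
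Floating-point numbers of $O(\log n)$ bits therefore give any required relative accuracy $n^{-O(1)}$, which suffices for $\tilde f_t$.
Given $\tilde f_t$, we evaluate \eqref{eqn:q} exactly.

Store the current cost of each position, and store the phrases in the dyadic tree.
Computing $u(I_{d,i})$ and updating the parse then take time $O(2^d)$.
\end{proof}

\subsection{Algorithm \ref{alg:seek}}

A \emph{chain} is a set of cells in distinct rows, contained in $R_K(0,0)$, with real labels $\tau(z)\in[0,2^K)$ such that
\begin{align}
|\tau(z)-\tau(z')|<2^k\quad\Longrightarrow\quad z'\in R_k(z),\qquad k\in[0:K].\label{eqn:chain}
\end{align}
The next lemma makes no assumption about cells outside the chain. Any number of them may be hits, and a hit outside the chain may spoil a cell of the chain.

\begin{lemma}\label{lemma:seek}
The call $\textsc{Seek}((0,0),K)$ makes at most $400m(K+1)2^KM$ probes.
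Suppose that, when it begins, there is a chain of at least $(3K+2)2^K$ cells, each of which would be a hit if probed.
Then the call fails with probability at most $e^{-8m}$.
\end{lemma}
\begin{proof}
Consider an inner call $\textsc{Seek}(z',l)$ and the time span from the draw of $z'$ to the start of that call.
This span contains exactly
\begin{align}
1+\sum_{j=0}^{l-1}2^j=2^l\label{eqn:count}
\end{align}
hits.
It begins with a draw by a call of level greater than $l$, and all its later draws are made by calls of level less than $l$.
Hence the spans of different calls of level $l$ are disjoint.
There are at most $2^K$ hits in all, so there are at most $2^{K-l}$ calls of level $l$.
Each makes at most $400m2^lM$ probes of its own. Summing over $l\in[0:K]$ proves the first claim.

For the second claim, call a cell of the chain \emph{intact} if no hit has occurred in its row since the outermost call began.
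Different rows have disjoint intervals, so probing an intact cell gives a hit.
Each hit reduces the number of intact cells by at most one.
A \emph{segment of level $k$} is the set of cells of the chain whose labels lie in an interval $[j2^k,(j+1)2^k)$, with $j$ an integer.
It is \emph{rich} at a given moment if it has at least $(3k+3)2^k$ intact cells.

We prove the following by induction on $k$.
\begin{quote}
If, when $\textsc{Seek}(z,k)$ begins, some segment of level $k$ contained in $R_k(z)$ has at least $(3k+2)2^k$ intact cells, then, conditionally on the past, the call returns failure with probability at most $e^{-8m}$.
\end{quote}
An abandoned call does not return failure. The case $k=K$ is the second claim.

Consider the moment just before any draw of the call.
Fewer than $2^k$ hits have occurred since the call began, so the segment still has at least $(3k+1)2^k$ intact cells.
Call such a cell \emph{good} if every segment of level $l<k$ that contains it is rich.
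The others lie in the maximal subsegments of level less than $k$ that are not rich.
These have disjoint label intervals of total length at most $2^k$, and one of level $l$ has fewer than $(3l+3)2^l\le3k2^l$ intact cells.
Thus at most $3k2^k$ intact cells are not good, and at least $2^k$ are good.
The draw selects a good cell with probability at least $1/(25\cdot2^kM)$.

Suppose that it selects a good cell $z'$. The probe is a hit.
The segment of level $l<k$ containing $z'$ lies in $R_l(z')$ by \eqref{eqn:chain}.
By \eqref{eqn:count}, it still has at least $(3l+2)2^l$ intact cells when $\textsc{Seek}(z',l)$ begins.
By induction, the probability that one of these inner calls fails is at most $ke^{-8m}\le1/2$; for $k=0$ there are no inner calls.
If none fails, the probe and the inner calls supply $2^k$ hits, unless a stopping rule ends the call sooner. In either case the call does not return failure.

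Each repetition therefore ends the call without failure with conditional probability at least $1/(50\cdot2^kM)$.
The probability of failure is at most
\begin{align*}
\Big(1-\frac1{50\cdot2^kM}\Big)^{400m2^kM}\le e^{-8m}.&\qedhere
\end{align*}
\end{proof}

\subsection{Redundancy of Algorithm \ref{alg:main}}

We now show that any parse that is too expensive admits a long chain of hits.
Fix $W\in\cW$.
A \emph{checkpoint} $\sigma=(s,o,v)$ records a state, an offset and the drift accumulated so far.
For a dyadic interval $I$, let $P_I(\sigma,\sigma')$ be the probability that $W$, resumed from $\sigma$ with the positions before $I$ already output, outputs $x_I$ and is at $\sigma'$ at the end of the last of these emitting steps.
If $x_I$ is empty, put $P_I(\sigma,\sigma')=\mathbf 1\{\sigma=\sigma'\}$.
For the two halves $I',I''$ of $I$, the Markov property gives
\begin{align}
P_I(\sigma,\sigma')=\sum_{\bar\sigma}P_{I'}(\sigma,\bar\sigma)\,P_{I''}(\bar\sigma,\sigma').\label{eqn:ck}
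\end{align}

\begin{lemma}\label{lemma:chain}
Let $\sigma_0=(s_0,0,0)$ and $\sigma^*=(s^*,o^*,v^*)$ be checkpoints, and let $\lambda^*=-\log P_{[1:2^m]}(\sigma_0,\sigma^*)$.
Let $K\in[0:m]$, and suppose that $v^*\le h2^K$ and that the current parse has $\Phi\ge\lambda^*+\beta2^K$.
Then for some $d\in[0:m-K]$ there is a chain of at least $(3K+2)2^K$ cells, each of which would be a hit if probed.
\end{lemma}
\begin{proof}
Put $\sigma_{2^m}=\sigma^*$.
Working down from the root, choose the checkpoint at the midpoint of each dyadic interval so as to maximize the summand in \eqref{eqn:ck}.
This defines $\sigma_t=(s_t,o_t,v_t)$ for all $t\in[0:2^m]$.
For a dyadic interval $I=[t+1:t']$, let $\lambda(I)=-\log P_I(\sigma_t,\sigma_{t'})\ge0$.
A checkpoint with a nonzero summand has $|o|\le v\le h2^m$, so by \eqref{eqn:p} there are at most $2^p$ of them. Hence
\begin{align}
\lambda(I')+\lambda(I'')\le\lambda(I)+p.\label{eqn:split}
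\end{align}
In particular every $\lambda(I)$ is finite, so the checkpoints lie on a common run, and
\begin{align}
|o_{t'}-o_t|\le v_{t'}-v_t\qquad\text{for }t\le t'.\label{eqn:lip}
\end{align}

Define the gain $G(I)=u(I)-\lambda(I)$.
Since $u(I)\le u(I')+u(I'')+p$, \eqref{eqn:split} gives
\begin{align}
G(I)\le G(I')+G(I'')+2p.\label{eqn:gain}
\end{align}
Let $\cT$ be the set of dyadic intervals that, together with all their ancestors, have gain at least $3p$.
It contains the root.
It contains no singleton, because a position costs at most $\log(n|\cA|)+1\le p$, so that a singleton has gain at most $2p$.
Exactly $|\cT|+1$ intervals are therefore children of members of $\cT$ without belonging to $\cT$, and each has gain less than $3p$.
Applying \eqref{eqn:gain} at every member of $\cT$,
\begin{align}
\beta2^K\le G([1:2^m])\le2p|\cT|+3p(|\cT|+1)\le8p|\cT|.
\end{align}
Thus $|\cT|\ge6m^22^K$, and for some $d\in[1:m]$ at least $6m2^K$ members of $\cT$ have length $2^d$.
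This forces $d\le m-K$.
These intervals are disjoint and $v^*\le h2^K$, so the drift increases by more than $h$ across at most $2^K$ of them.
Discard those. At least $(6m-1)2^K\ge(3K+2)2^K$ intervals remain.

For each remaining interval $I=I_{d,i}$, put $t=i2^d$ and define
\begin{align}
c=\left\lfloor\frac{o_t}h\right\rfloor,\qquad z=(i,c),\qquad\tau(z)=\frac12\Big(\frac iM+\frac{v_t}h\Big).
\end{align}
Since $0\le i<2^KM$ and $|o_t|\le v_t\le h2^K$, we have $|c|\le2^K$, $z\in R_K(0,0)$ and $\tau(z)\in[0,2^K)$.
Both terms of $\tau$ are nondecreasing in $i$.
If $|\tau(z)-\tau(z')|<2^k$, it follows that $|i-i'|<2^{k+1}M$ and, by \eqref{eqn:lip}, that the two offsets differ by less than $2^{k+1}h$, so $|c-c'|\le2^{k+1}$.
These cells therefore form a chain.

Every partial run counted in $\lambda(I)$ starts at offset $o_t$ and has drift at most $h$, so it stays in $D_c$.
The experiment of $\pi=(I,c,W)$ starts from $(s_t,o_t)$ with probability at least $1/(3hS)$.
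By Lemma \ref{lemma:phrase}, \eqref{eqn:p} and $G(I)\ge3p$,
\begin{align}
C(\pi)\le\lambda(I)+\log(3hS)+3\le\lambda(I)+p\le u(I)-2p.
\end{align}
Probing $z$ would therefore give a hit.
\end{proof}

\begin{theorem}\label{theorem:main}
Under the conventions of Section \ref{section:model}, for every $\bx\in\cA^n$ and every $\by$, Algorithm \ref{alg:main} satisfies
\begin{align}
\ell(w(\bx|\by))\le\min_{W\in\cW}\Lambda_\epsilon(\bx|\by;W)+O(\log^3n)\label{eqn:main}
\end{align}
with probability at least $1-n^{-2}$, and also in expectation.
On every execution the codeword is decoded correctly and has at most $n\log|\cA|+O(\log n)$ bits.
Compression takes time $O(|\cW|S^2n\log^9n/\epsilon)$. Decompression is deterministic and takes time $O(S^2n\log^4n/\epsilon)$.
\end{theorem}
\begin{proof}
Initially $\Phi\le n\log|\cA|+1\le np$, and no call made by Algorithm \ref{alg:main} increases $\Phi$.
This gives the bound that holds on every execution. It also shows that the bound in expectation follows from the bound in probability.

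Let $W$ attain the minimum $\Lambda$ in \eqref{eqn:main}. We may assume that $\Lambda<np$.
The runs with drift greater than $h2^m$ contribute at most $2^{-\epsilon h2^m}\le2^{-2\beta n}\le2^{-\Lambda-1}$ to the sum defining $\Lambda$.
Group the other runs by their initial state, which is uniformly distributed, and by their final checkpoint, which takes at most $2^p$ values.
We obtain $\sigma_0$ and $\sigma^*$, with the notation of Lemma \ref{lemma:chain}, such that $v^*\le h2^m$ and
\begin{align}
\lambda^*+\epsilon v^*\le\Lambda+p+1.\label{eqn:end}
\end{align}
Let $K^*$ be the least nonnegative integer with $v^*\le h2^{K^*}$.

Consider a round of a stage $K\ge K^*$ that begins with $\Phi\ge\lambda^*+\beta2^K$, and let $d$ be given by Lemma \ref{lemma:chain}.
Either an earlier call of the round succeeds, or the call with this $d$ starts from the unchanged parse and Lemma \ref{lemma:seek} applies.
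Except with probability $e^{-8m}$, some call of the round therefore succeeds, and $\Phi$ falls by at least $p2^K$.
This holds for all such rounds except with probability $48m^2(m+1)e^{-8m}\le n^{-2}$.

On this event, a stage $K\ge K^*$ that begins with $\Phi\le\lambda^*+\beta2^{K+1}$ ends with $\Phi\le\lambda^*+\beta2^K$, because $48m^2\cdot p2^K=\beta2^K$.
Stage $m$ begins with $\Phi\le np\le\beta2^{m+1}$.
By induction and \eqref{eqn:end}, the final parse has
\begin{align}
\Phi\le\lambda^*+\beta2^{K^*}\le\lambda^*+\beta+\frac{2\beta v^*}h\le\lambda^*+\epsilon v^*+\beta\le\Lambda+\beta+p+1,
\end{align}
which proves \eqref{eqn:main}.

Algorithm \ref{alg:main} makes $O(m^4)$ calls.
By Lemmas \ref{lemma:phrase} and \ref{lemma:seek}, each takes time
\begin{align}
O(m^22^KM)\cdot O(|\cW|S^2h2^d)=O(|\cW|S^2m^2hn),
\end{align}
which also covers saving and restoring the parse. Since $h=O(m^3/\epsilon)$, the total is as stated.
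The decompressor proceeds from left to right, and updates the vectors $\tilde f_t$ of the at most $m+1$ phrases that contain the current position.
It finds each symbol by bisection on the cumulative distribution function. This takes time $O(mS^2h)$ per symbol.
\end{proof}

Suppose that $\mathbf X$ consists of the first $n$ outputs of some $W\in\cW$ on input $\by$, and that these exist almost surely.
By Jensen's inequality, $\Lambda_\epsilon(\bx|\by;W)\le-\log W(\bx|\by)+\epsilon\E[V|\mathbf X=\bx]$. Hence, for every $\by$,
\begin{align}
\E[\ell(w(\mathbf X|\by))]\le H(\mathbf X|\mathbf Y=\by)+\epsilon\E[V]+O(\log^3n).\label{eqn:jensen}
\end{align}

\subsection{Universality of Algorithm \ref{alg:main}}

Let $U(\rho)$ be the number of draws in the steps of $\rho$ whose outcome has probability at most $1/2$ under $W$.
Each such draw costs the transducer itself at least one bit.

\begin{theorem}\label{theorem:universal}
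Fix $\cA$, $\cB$ and $S$, and let $\kappa=4S^2|\cA||\cB|$.
For $\epsilon\in[1/n,1]$, Algorithm \ref{alg:main} can be run in time $O(n(\log n/\epsilon)^{\kappa+9})$ so that, for every $\bx\in\cA^n$ and every $\by$,
\begin{align}
\ell(w(\bx|\by))\le\inf_W\Big\{-\log\sum_\rho W(\rho)\,2^{-\epsilon(U(\rho)+V(\rho))}\Big\}+O(\log^3n)
\end{align}
with probability at least $1-n^{-2}$, and also in expectation.
The infimum is over all transducers with at most $S$ states and arbitrary real probabilities.
\end{theorem}
\begin{proof}
A transducer is specified by the types of its states and by at most $\kappa$ probabilities. These form distributions with at most $J=\max(|\cA|,3S)$ outcomes each.
Let $\mu=\lceil\log(4/\epsilon)\rceil$, and let $\eta$ be the largest power of two not exceeding $\epsilon/(4J^2n)$.

Given $W$, construct $W'$ as follows.
In each distribution select one most likely outcome.
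For every other outcome, keep its probability if it is zero, raise it to $\eta$ if it lies in $(0,\eta)$, and otherwise truncate it to $\mu$ significant binary digits.
Give the remaining mass to the selected outcome.
The transducers obtained in this way lie in an explicit family $\cW$ of size $O((\log n/\epsilon)^\kappa)$.

An outcome that is not selected has probability at most $1/2$, and keeps at least a fraction $1-\epsilon/2$ of it.
A selected outcome has probability at least $1/J$ and loses at most $J\eta$, so it keeps at least a fraction $1-\epsilon/(4n)$.
The steps of a run contain at most $2n+V(\rho)$ draws.
Since $-\log(1-\theta)\le2\theta$ for $\theta\in[0,1/2]$,
\begin{align}
W'(\rho)\ge W(\rho)\,2^{-\epsilon U(\rho)-\epsilon V(\rho)/2-1}.
\end{align}
Now apply Theorem \ref{theorem:main} to $\cW$ with parameter $\epsilon/2$.
\end{proof}

An alignment has $U+V\le3(n+|\by|)$.
Hence, for any fixed $S$ and $\gamma>0$, time $n\log^{O(1)}n$ suffices for redundancy $O((n+|\by|)/\log^\gamma n)$ with respect to the sum over all alignments of every $S$-state transducer.

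\subsection{Optimality of Algorithm \ref{alg:main} for stationary edit processes}

An \emph{edit process} $(Z_1,Z_2,\dots)$ takes values in
\begin{align}
\big((\cA\cup\{-\})\times(\cB\cup\{-\})\big)\setminus\{(-,-)\},
\end{align}
where $-$ denotes a gap.
Deleting the gaps from the two coordinates of $Z_1^N$ gives the source $\mathbf X^{(N)}$ and the side information $\mathbf Y^{(N)}$.
The compressor sees these two strings but not the edit process.
A stationary edit process without gaps is a jointly stationary pair, as in \cite{IV2017}, and the limit below is then $H(\mathbf X|\mathbf Y)$.

For a source string of length $n\ge2$, take $\epsilon=1/m$.
Let $\cW_n$ consist of one fixed transducer and of all transducers whose tables of binary fractions, written out in a fixed format, occupy at most $\log m$ bits.
For $n\le1$, send $n$ followed by the uncompressed string.

\begin{theorem}\label{theorem:stationary}
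Fix the finite alphabets $\cA$ and $\cB$.
With the above choices, Algorithm \ref{alg:main} takes time $O(n\log^{12}n)$.
For every stationary edit process, ergodic or not, both of the following limits exist, and
\begin{align}
\lim_{N\to\infty}\frac{\E\left[\ell(w(\mathbf X^{(N)}|\mathbf Y^{(N)}))\right]}N=\lim_{N\to\infty}\frac{H(\mathbf X^{(N)}|\mathbf Y^{(N)})}N.
\end{align}
\end{theorem}
\begin{proof}
The time bound follows from Theorem \ref{theorem:main}, since $|\cW_n|=O(m)$ and $S=O(1+\log m)$.
Write $E_N$ for the expected codelength and $H_N=H(\mathbf X^{(N)}|\mathbf Y^{(N)})$.

Fix $L\ge1$.
For each string $\mathbf b$ of length at most $L$, choose a distribution $\tilde P(\cdot|\mathbf b)$ on source strings with lengths in $[L-|\mathbf b|:L]$.
Choose its values to be binary fractions, with
\begin{align}
\tilde P(\mathbf a|\mathbf b)\ge\tfrac12\,\mathbb P\big[\mathbf X^{(L)}=\mathbf a\,\big|\,\mathbf Y^{(L)}=\mathbf b\big]
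\end{align}
whenever the right side is defined.
Let $W$ work in cycles. Each cycle begins with a choice among $L+2$ options, whose probabilities are binary fractions no smaller than $1/(2L+4)$.
Under option $l\in[0:L]$, it silently reads the next $l$ symbols $\mathbf b$, draws $\mathbf a$ from $\tilde P(\cdot|\mathbf b)$, and outputs $\mathbf a$ with its head at rest.
Under the last option it outputs independent symbols forever with its head at rest, giving each symbol a positive binary-fraction probability.
Every cycle contains at least one step, so these random choices can be merged into the transitions of a transducer in the sense of Section \ref{section:model}.

Cut $Z_1^N$ into $\lfloor N/L\rfloor$ blocks of length $L$ and a remainder.
Let $\rho$ be the run that spends one cycle on each block and uses the last option for the remainder, stopped at the last source symbol.
Then $V(\rho)\le2N$.
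By stationarity, $-\log W(\rho)$ is bounded by a nonnegative random variable whose mean is at most
\begin{align}
\frac NL\big(H_L+\log(L+2)+2\big)+O(1),
\end{align}
where the constant depends on $W$ but not on $N$.

If $n=|\mathbf X^{(N)}|<\sqrt N$, the codeword has $O(\sqrt N)$ bits.
Otherwise, for large $N$, we have $W\in\cW_n$, and Theorem \ref{theorem:main} bounds the conditional expected codelength by $-\log W(\rho)+4N/\log N+O(\log^3N)$.
Therefore
\begin{align}
\limsup_{N\to\infty}\frac{E_N}N\le\frac{H_L+\log(L+2)+2}L.
\end{align}
The code is a prefix code for each $\by$, so $E_N\ge H_N$. Consequently
\begin{align}
\limsup_{N\to\infty}\frac{H_N}N\le\limsup_{N\to\infty}\frac{E_N}N\le\liminf_{L\to\infty}\frac{H_L}L\le\liminf_{N\to\infty}\frac{E_N}N,
\end{align}
so both limits exist and are equal.
\end{proof}

\subsection{Optimality of the running time}

Consider a class of transducers with common alphabets and states.
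A \emph{query compressor} for the class is a randomized algorithm that knows the class, $\bx$ and $\by$, and learns about the transducer $W$ only through the queries of Section \ref{section:model}.
For each $W$, each $\by$ and each value of its random choices, it must define a prefix code on $\cA^n$.
Its other computation, and that of the decompressor, is unrestricted.
Algorithm \ref{alg:main} with $\cW=\{W\}$ is a query compressor.

\begin{theorem}\label{theorem:converse}
Let $n\ge4$ be a power of two.
There are a class of three-state transducers with $|\cA|=n^{10}$ and $|\cB|=n+1$, and a string $\by$ of length $n$, with the following property.
For every power of two $r\in[1:n]$ and every query compressor that makes at most $n^2/(8r)$ queries, there are a transducer $W$ in the class, a source $\bx\in\cA^n$ and an alignment $\rho$ of $\bx$ for which the expected codelength is at least
\begin{align}
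-\log W(\rho)+r\log n-11.\label{eqn:converse}
\end{align}
Consequently, for $\epsilon\in[(\log^3n)/n,1]$ and large $n$, a query compressor whose expected codelength is always at most $\Lambda_\epsilon+O(\log^3n)$ needs more than $n/(8\epsilon)$ queries in the worst case.
\end{theorem}
\begin{proof}
Let $\cA=[1:n^2]\times[1:n^8]$, ordered lexicographically, and let $\by=(1,2,\dots,n)$.
Each function $F:[1:n^2]\times[1:n]\to[1:n^8]$ defines a transducer $W_F$ with three states.
\begin{itemize}
\item \emph{Free} outputs a uniform symbol and does not move the head.
\item \emph{Skip} is silent and moves right.
\item \emph{Copy}, on reading $j$, outputs $(a,F(a,j))$ with $a$ uniform, and does not move the head. On a blank it acts like Free.
\end{itemize}
After each step, the transducer enters each of the other two states with probability $1/n$.
Any query can be answered from one entry of $F$, so we may let the compressor query distinct entries of $F$ directly.

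Let $\mathcal X$ be the set of strings $\bx=((a_i,c_i))_{i=1}^n$ with distinct $a_i$. By the union bound, $|\mathcal X|\ge|\cA|^n/2$.
Under $\mathbb P_0$, let $\bx$ be uniform on $\mathcal X$ and let $F$ be an independent uniformly random function.
Under $\mathbb P_1$, start in the same way and put $g=n/r$.
For each $k\in[1:r]$, independently choose $(i_k,j_k)$ uniformly from the square $[(k-1)g+1:kg]^2$, and overwrite $F(a_{i_k},j_k)$ with $c_{i_k}$.
We call these $r$ entries \emph{planted}.

Under $\mathbb P_1$, consider the alignment $\rho$ that skips to position $j_k$ just before the $i_k$-th output, produces that output in Copy, and produces all other outputs in Free.
It has at most $2n$ steps and at most $3r$ changes of state.
As $(1-2/n)^{2n}\ge2^{-8}$ and the initial state has probability $1/3$,
\begin{align}
-\log W_F(\rho)\le n\log|\cA|-8r\log n+3r\log n+10.\label{eqn:planted}
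\end{align}

Fix the random choices of the compressor, and let $T$ be the number of planted entries that it queries.
Identify a query of $F(a_i,j)$ with the point $(i,j)$.
There are at most $rg^2/8$ queries, so at most $r/4$ squares receive more than $g^2/2$ of them.
Suppose that the compressor is also told, after each query, whether the entry was planted.
Until it is found, the planted point of a square is uniform on the unqueried points of that square.
Each of the first $g^2/2$ queries to a square thus finds it with probability at most $2/g^2$. Therefore
\begin{align}
\E_1[T]\le\frac r4+\frac{rg^2}8\cdot\frac2{g^2}=\frac r2.
\end{align}

The codelength $\ell$ is a function of the \emph{view}, which consists of $\bx$ and the queried values of $F$.
Conditionally on the planted points, the likelihood ratio of the view with respect to $\mathbb P_0$ equals $n^{8T}$ on its support.
By convexity, the relative entropy $D$ of the law of the view under $\mathbb P_1$ with respect to its law under $\mathbb P_0$ is at most $8\E_1[T]\log n\le4r\log n$.
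Kraft's inequality, applied for each $F$, gives $\E_0[2^{-\ell}]\le1/|\mathcal X|$.
The Donsker-Varadhan inequality $\E_1[-\ell]\le D+\log\E_0[2^{-\ell}]$ now yields
\begin{align}
\E_1[\ell]\ge n\log|\cA|-4r\log n-1.
\end{align}
Averaging over the random choices of the compressor and comparing with \eqref{eqn:planted}, we obtain \eqref{eqn:converse} for some $F$, $\bx$ and $\rho$.

For the last assertion, let $r$ be the largest power of two not exceeding $\epsilon n$, so that $n/(8\epsilon)\le n^2/(8r)$.
Since $\Lambda_\epsilon\le-\log W(\rho)+2\epsilon n$, a compressor with at most $n/(8\epsilon)$ queries would give
\begin{align}
\tfrac12\epsilon n\log n-11\le2\epsilon n+O(\log^3n).
\end{align}
This is false for large $n$, because $\epsilon n\ge\log^3n$.
\end{proof}

Theorem \ref{theorem:converse} relies on large alphabets. It does not exclude a better dependence on $\epsilon$ for a fixed transducer over a fixed alphabet.

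\section{Example}\label{section:ex}

Let both strings be over a fixed alphabet $\cA$ with $|\cA|\ge2$.
Consider the transducer with four states, which copy, delete, substitute and insert a symbol.
After every step it enters these states with respective probabilities
\begin{align*}
1-\theta,\qquad\frac\theta{2|\cA|},\qquad\frac{\theta(|\cA|-1)}{2|\cA|},\qquad\frac\theta2.
\end{align*}
Substituted and inserted symbols are uniform over their possible values, so each particular edit has probability $\theta/(2|\cA|)$. A blank is treated as a fixed symbol of $\cA$.

Suppose that $\bx$ and $\by$ are arbitrary strings at edit distance $k$, with $1\le k<n$.
For $\theta=k/(n+k)$, a shortest edit script gives a run with $U\le2k$, $V\le k$ and probability at least $\frac14(1-\theta)^{n+1}(\theta/(2|\cA|))^k$.
Moreover, $\binom{n+k}k\theta^k(1-\theta)^n\ge1/(n+k+1)$.
Theorem \ref{theorem:universal} with $\epsilon=1/\log n$ therefore gives, with high probability and in time $n\log^{O(1)}n$,
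\begin{align}
\ell(w(\bx|\by))\le\log\binom{n+k}k+k\log(2|\cA|)+\frac{3k}{\log n}+O(\log^3n).
\end{align}
The first two terms are the cost of listing the positions and types of the edits in a shortest script. The compressor computes neither that script nor $k$.

Suppose instead that this transducer generates the source, with an unknown $\theta\le1/3$ that may depend on $n$.
Then $\E[U+V]=O(\theta n+1)$, and the argument for \eqref{eqn:jensen} shows that the same code has, for every $\by$,
\begin{align}
\E[\ell(w(\mathbf X|\by))]\le H(\mathbf X|\mathbf Y=\by)+O\Big(\frac{\theta n}{\log n}+\log^3n\Big).
\end{align}

These are asymptotic guarantees. The constants and logarithmic factors were chosen to keep the proofs short and are too large for direct use, and no simulations are reported.
The bounds also charge a long deletion or a block move in proportion to the distance traveled by the head.

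\end{document}
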